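# Kantorovich Meets Kirchhoff: A Tight $\log^* n$ Law for Effective Resistance Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Effective Resistance Minimization Problem (ERMP) asks for normalized edge weights that minimize the Kirchhoff index of a graph. We determine how closely its optimum $\mathcal K_G^*$ is governed by optimal transport. Let $G$ be a connected $n$-vertex graph with positive edge lengths, and let $M_G$ be the expected cost of a cheapest matching between two independent uniform samples of $n$ vertices. We prove that
$$\tfrac12\,nM_G^2\le\mathcal K_G^*\le O(\log^*n)\cdot nM_G^2 .$$
We also prove that the iterated logarithm is necessary: for infinitely many $n$, an unweighted graph attains the upper bound up to a constant.

The upper bound comes with explicit weights. Weighting each edge according to its expected load, under an optimal transport of Gaussian demands, is an $O(\log^*n)$-approximation to ERMP. The main tool is a dimension reduction for gradients of almost harmonic maps, which needs no assumption on the geometry of the graph.

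## 1 Introduction

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices and edge lengths $\ell_e>0$. Conductances $g\in\mathbb R_+^E$ define a Laplacian $L_g$, effective resistances $R_{xy}(g)$, and the *Kirchhoff index*
$$\mathcal K_G(g)=\sum_{\{x,y\}}R_{xy}(g)=n\operatorname{Tr}L_g^+ ,$$
which is taken to be infinite if the support of $g$ is disconnected. The problem of Ghosh, Boyd and Saberi [GBS08] is
$$\mathcal K_G^*=\min\Big\{\mathcal K_G(g):\ g\ge0,\ \sum_eg_e\ell_e^2=1\Big\}.\tag{ERMP}$$
Their setting is $\ell\equiv1$. General lengths let us treat every finite metric space.

Suliman and Weinstein [SW23] sought a canonical weighting that is nearly optimal on every graph. They conjectured that the $\ell_\infty$-Lewis weights give an $O(\log n)$-approximation. These weights cannot play that role. On a tree their ratio is $(n-1)\sum_ec_e/(\sum_e\sqrt{c_e})^2$, where $c_e$ counts the vertex pairs separated by $e$. For a path of $\lfloor\sqrt n\rfloor$ edges with about $n/2$ leaves at each end, this is $\Theta(\sqrt n)$. (The example also contradicts the constant bound for trees stated in [SW23], whose proof assumes that the ratio is monotone under taking subtrees.) The question behind the conjecture remains:

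> *Which geometric quantity determines the optimal Kirchhoff index, how accurately, and which natural weights come close to it?*

**Random Matching and Electrical Flows.** For a demand $\xi\in\mathbb R^V$ with zero sum, let $\mathrm{TC}(\xi)$ be the least cost $\sum_e\ell_e|F_e|$ of a flow $F$ that routes $\xi$. Define
$$M_G=\mathbb E\,\mathrm{TC}\Big(\sum_{i=1}^n(e_{X_i}-e_{Y_i})\Big),\qquad W_G=\mathbb E\,\mathrm{TC}(\Pi\gamma).$$
Here the $X_i,Y_i$ are independent uniform vertices, $\gamma$ is a standard Gaussian vector, and $\Pi$ subtracts the mean. Thus $M_G$ is the random bipartite matching cost. We call $\Pi\gamma$ the *Gaussian demand*.

Routing a demand electrically shows that $M_G$ and $W_G$ are $O(\sqrt{\mathcal K_G^*/n})$. The converse is the hard direction, because an optimal transport may depend nonlinearly on the demand.

On the planar grid, the converse amounts to the lower bound of Ajtai, Komlós and Tusnády [AKT84]. The ansatz of [CLPS14], proved in [AST19], explains planar matching through the inverse Laplacian, and this line of work has now reached exact asymptotics [AGGT26]. Those arguments use Euclidean or Riemannian structure. In general spaces, covering arguments give polynomial rates [Dud69, WB19], and tree embeddings lose polylogarithmic factors [FMST24]. The best general converse we know in the literature is the folklore bound $\mathcal K_G^*\le O(\log n)\,nW_G^2$. It follows by projecting the dual solution of [GBS08] onto a Gaussian direction and taking a union bound over the edges.

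### 1.1 Main Results

All graphs below are connected and have $n\ge2$ vertices and positive lengths. The letters $c,C$ denote positive absolute constants.

**Theorem 1.1 (Upper Bound for General Graphs).** *For every graph $G$,*
$$\tfrac12\,nM_G^2\le\mathcal K_G^*\le C\log^*n\cdot nM_G^2 .$$
*The same inequalities hold with $W_G$ in place of $M_G$.*

One might expect the factor $\log^*n$ to be an artifact of an iterative proof. Our second result shows that it is the right answer.

**Theorem 1.2 (The Iterated Logarithm Is Necessary).** *For infinitely many $n$ there is an $n$-vertex graph with unit lengths such that*
$$\mathcal K_G^*\ge c\log^*n\cdot n\max(M_G,W_G)^2 .$$

The proof of Theorem 1.1 identifies a canonical weighting.

**Theorem 1.3 (Transport Weights).** *For any graph $G$, let $F$ be a measurable choice of cheapest flow for the Gaussian demand, and put $g_e=\mathbb E|F_e|/(\ell_eW_G)$. Then $g$ is feasible for ERMP, and $\mathcal K_G(g)\le C\log^*n\cdot\mathcal K_G^*$.*

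We make no claim about running time. We also do not know whether the approximation ratio in Theorem 1.3 is tight.

**Oblivious Routing.** A linear routing $F=R\gamma$ of the Gaussian demand has expected cost $\sqrt{2/\pi}\sum_e\ell_e\|R_e\|$. By Thomson's principle and Cauchy–Schwarz, the minimum of this cost is $\sqrt{2\mathcal K_G^*/(\pi n)}$. Theorems 1.1 and 1.2 therefore say that, for Gaussian demands, the best linear routing loses a factor $O(\sqrt{\log^*n})$ against optimal transport, and that this order is attained.

## 2 Technical Overview

**Overview of the Upper Bound (Theorem 1.1).** By Kantorovich duality, we need a random potential that correlates with the demand and whose slope is bounded for *every* outcome. We first extract a family of localized functions, called bumps, which accounts for a constant fraction of $\operatorname{Tr}L_g^+$. We then add the bumps with random signs, from coarse to fine, and skip a bump when the slope accumulated so far looks too large. Stopping rules of this kind are classical in the plane [AKT84, Tal14], where a slope has only two components to test. In a general graph it can have arbitrarily many.

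Each of our bumps is an extremal of an $L^4$ Sobolev inequality, and so satisfies a Hardy inequality with an absolute constant. Consequently, inside a bump, a harmonic map spends a constant fraction of its energy moving along one explicit direction. We shrink a quadratic form in that direction and track its determinant, much as in Khachiyan's algorithm for the John ellipsoid [Kha96]. After $b$ layers of bumps, the gradient of all sufficiently old bumps lies in a subspace of constant dimension, up to an error $\exp(-b^{\Omega(1)})$. This is a quantitative relative of Hino's bound on the martingale dimension of self-similar fractals [Hin13].

One test of constant dimension therefore controls all bumps of age between $b$ and $\exp(b^{\Omega(1)})$, and $O(\log^*n)$ tests control all ages.

**Overview of the Lower Bound (Theorem 1.2).** Suppose that $r$ independent Gaussian flows cross a Euclidean region in orthogonal directions. A linear routing pays about $r$. An optimal transport follows the resultant and pays about $\sqrt r$. To add one more direction, we thread a new flow through a thin slab containing the previous example. Only a tiny part of the new flow lies in the slab, so we repeat the operation on the remaining wires, as in the diamond graphs of [NR03]. Each new direction costs a bounded number of exponentiations in size.

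**Organization of this paper.** Section 3 contains elementary comparisons and notation. Section 4 proves Theorems 1.1 and 1.3, and Section 5 proves Theorem 1.2.

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The identity matrix is $\mathbf I$. The *oscillation* of a map on a set is the diameter of its image.

### 3.2 Elementary Comparisons

**Lemma 3.1.**

(a) $W_G^2\le\mathcal K_G^*/n$ *and* $M_G^2\le2\mathcal K_G^*/n$.

(b) $W_G\le CM_G$.

(c) *If the rows of $\Phi\in\mathbb R^{V\times V}$ satisfy $\|\Phi(x)-\Phi(y)\|\le\ell_{xy}$ on every edge, then $\operatorname{Tr}(\Pi\Phi)\le\sqrt{\mathcal K_G^*/n}$.*

*Proof.* Let $g$ be optimal. By Cauchy–Schwarz, the electrical flow of $\xi$ costs at most $(\xi^TL_g^+\xi)^{1/2}$. The two demands have covariances $\Pi$ and $2\Pi$, which gives (a). Part (c) follows from $\operatorname{Tr}(\Pi\Phi)\le\|L_g^{+/2}\|_F\|L_g^{1/2}\Phi\|_F$.

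For (b), the expected matching cost is nondecreasing and subadditive in the sample size. So taking a Poisson$(n)$ sample size gives cost at most $2M_G$. Multiply the symmetric summands by random signs and average over the $Y_i$. This gives $\mathbb E\,\mathrm{TC}(\Pi Z)\le2M_G$, where the coordinates of $Z$ are independent differences of two Poisson$(1/2)$ variables.

We have $\Pr[|\gamma_x|>t]\le C\Pr[|Z_x|>t]$ for all $t>0$. For independent symmetric coordinates, such a tail comparison implies $\mathbb E\,p(\gamma)\le C\,\mathbb E\,p(Z)$ for every seminorm $p$ [LT91, Lemma 4.6]. ∎

### 3.3 The Cable Graph

Fix conductances $g_e>0$ and put $T=\operatorname{Tr}L_g^+$. The cable graph $\tilde G$ replaces each edge $e$ by an interval of length $\ell_e$. Let $\nu$ be the measure with density $g_e\ell_e$ on this interval, so that $\nu(\tilde G)=\sum_eg_e\ell_e^2$.

Potentials on $\tilde G$ are continuous functions with square-integrable derivative. We write
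$$\mathcal E(u,v)=\int u'v'\,d\nu,\qquad\mathcal E(u)=\mathcal E(u,u).$$
Then $\mathcal E(u)\ge u^TL_gu$, with equality when $u$ is linear on each edge. Unmarked integrals are taken against $\nu$, and statements about derivatives hold almost everywhere. The sums $\sum u$ and the norms $\|u\|_p$ are over *vertices*, and $|U|$ is the number of vertices in $U\subseteq\tilde G$.

A *density* is a nonnegative $\omega\in L^2(\nu)$. Let $d_\omega$ be the shortest-path pseudometric with length element $\omega\,dt$, and let $m_\omega(x,\rho)$ be the number of vertices at $d_\omega$-distance less than $\rho$ from $x$. The function $d_\omega(x,\cdot)$ has slope at most $\omega$. Hence, for vertices $x,y$,
$$d_\omega(x,y)^2\le R_{xy}\int\omega^2\le2T\int\omega^2.\tag{3.1}$$

## 4 An $O(\log^*n)$ Upper Bound (Proof of Theorems 1.1 and 1.3)

**Proposition 4.1.** *For all conductances $g>0$, there are a number $S\ge cT$, a deterministic density $H$, and a random potential $f$ coupled with the Gaussian demand $\xi$, such that*
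$$\mathbb E\langle f,\xi\rangle\ge cS,\qquad|f'|\le H,\qquad\int H^2\le CS\log^*n .$$

*Proof of Theorems 1.1 and 1.3.* Apply the proposition to $g_e=\mathbb E|F_e|/\ell_e+\delta$. Since $\langle f,\xi\rangle\le\sum_e|F_e|\int_eH\,dt$, we get
$$cS\le\int H\le\big(CS\log^*n\cdot\nu(\tilde G)\big)^{1/2}.$$
Thus $T\le C\log^*n\cdot\nu(\tilde G)$. Let $\delta\to0$, so that $\nu(\tilde G)\to W_G$, and divide the weights by $W_G$. The result is the feasible weighting of Theorem 1.3, and its Kirchhoff index is at most $C\log^*n\cdot nW_G^2$. Both theorems now follow from Lemma 3.1. ∎

The rest of this section proves the proposition.

### 4.1 Spreading the Vertices at Every Scale

We first express $T$ through metrics whose balls contain few vertices, in the spirit of [KLPT11, Lee17]. Let $\rho_j=2^{-j}$. For a finitely supported sequence $\boldsymbol\omega=(\omega_j)_{j\in\mathbb Z}$ of densities, define
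$$\|\boldsymbol\omega\|^2=\sum_j\int\omega_j^2,\qquad\Gamma(\boldsymbol\omega)=\sum_{(x,j):\ m_{\omega_j}(x,\rho_j)\le n/2}\frac{\rho_j}{\sqrt{m_{\omega_j}(x,\rho_j)}},$$
where $x$ ranges over $V$. Put $\Lambda=\sup\Gamma(\boldsymbol\omega)/\|\boldsymbol\omega\|$. By (3.1), only scales with $\rho_j\le\sqrt{2T}\|\boldsymbol\omega\|$ contribute to $\Gamma$, so $\Lambda<\infty$.

**Lemma 4.2.** $\Lambda\ge c\sqrt T$.

*Proof.* Extend the rows of $\Phi=L_g^+$ linearly along the edges, so that $\int\|\Phi'\|^2=T$. Let $k$ range over those of the numbers $n/2,n/4,\dots$ that are at least $1$. Define
$$\|v\|_{(k)}=\max\{\langle u,v\rangle:\ \|u\|_1\le\sqrt k,\ \|u\|_\infty\le2/\sqrt k\}.$$
The maximizers satisfy $|\langle u_k,u_l\rangle|\le2\sqrt{k/l}$ for $k\le l$. Their Gram matrix therefore has bounded norm, and $\sum_k\|v\|_{(k)}^2\le C\|v\|^2$.

Let $\sigma_k=\|\Phi'\|_{(k)}$ and $d_k=d_{\sigma_k}$. For $p\in\tilde G$, let $r_k(p)$ be the least radius of a closed $d_k$-ball about $p$ that contains more than $k$ vertices.

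We cluster the vertices as in [CGTS02]. Scan them in increasing order of $r_k$, and make $x$ a center unless an earlier center is within distance $2r_k(x)$. Assign each vertex to a nearest center. Every cluster has more than $k$ vertices, and each $x$ is within $2r_k(x)$ of its center.

Let $Q_k$ be the matrix that averages over these clusters. Put $P_k=\mathbf I$ for the smallest $k$, and $P_{2k}=Q_kP_k$. Then $P_k$ is doubly stochastic with entries at most $2/k$, and $P_n=\mathbf 1\mathbf 1^T/n$. Hence
$$T=\sum_k\langle P_k,\Phi-Q_k\Phi\rangle\le\sum_k\frac1{\sqrt k}\sum_{x,y}Q_k(x,y)d_k(x,y)\le4\sum_{k,x}\frac{r_k(x)}{\sqrt k}.$$

Now set $\omega_j(p)=\max\{\sigma_k(p):\rho_j\le r_k(p)\le5\rho_j\}$, with $\max\emptyset=0$. At a given point each $k$ serves at most three values of $j$, so $\|\boldsymbol\omega\|^2\le CT$.

Suppose that $r_k(x)\in[2\rho_j,4\rho_j)$. Since $r_k$ is $1$-Lipschitz for $d_k$, we have $\omega_j\ge\sigma_k$ on the $d_k$-ball of radius $\rho_j$ about $x$. Thus $m_{\omega_j}(x,\rho_j)\le k$. Summing a geometric series in $k$ for each $(x,j)$ gives $\Gamma(\boldsymbol\omega)\ge cT$. Only finitely many scales were used, and we discard the others. ∎

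### 4.2 Sobolev Bumps

Let $\eta=2^{-20}$. Doubling all densities and shifting their index doubles both $\Gamma$ and the norm. So we can choose $\boldsymbol\omega$ with $\|\boldsymbol\omega\|\le\eta\Lambda$ and $\Gamma(\boldsymbol\omega)\ge\frac38\eta\Lambda^2$. Discard the scales with $\rho_j<\eta\Lambda^2/(16n)$ and those that do not contribute. Then
$$\|\boldsymbol\omega\|\le\eta\Lambda,\qquad\Gamma(\boldsymbol\omega)\ge\eta\Lambda^2/4.\tag{4.1}$$
By (3.1) and Lemma 4.2, $\boldsymbol\omega$ is supported on an interval $\mathcal J$ of $O(\log n)$ scales.

We construct bumps for $j\in\mathcal J$ in increasing order. Let $\mathbf h_j$ be the vector of bumps of scale $j$, and put
$$\Omega_j=\|\mathbf h_j\|^2,\qquad N_j=\sum_{i<j}\Omega_i .$$
The earlier scales determine a density $\theta_j$ by
$$\theta_j^2=\sum_{i<j}\beta_{ij}\,\rho_i^2\|\mathbf h_i'\|^2,\qquad\beta_{ij}=\frac1{(j-i)^2}+\frac1{(1+N_j-N_i)^2}\sum_{l=i}^{j-1}\frac{\Omega_l}{(j-l)^2}.$$
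Its purpose is to keep old bumps nearly constant on new ones. Since $\sum_{l\ge i}\Omega_l/(1+N_{l+1}-N_i)^2\le1$, we have $\sum_{j>i}\beta_{ij}\le4$ pointwise.

Call an open set $U\subseteq\tilde G$ *eligible* if:

1. $|U|\le n/2$;
2. its $d_{\theta_j}$-diameter is at most $\rho_j$;
3. the current $\Omega_j$ is at most $1$ on $U$;
4. some nonzero $v$ vanishing off $U$ satisfies $\rho_j\mathcal E(v)\le\|v\|_4^2$.

While eligible sets exist, choose one with the fewest vertices. Append to $\mathbf h_j$ a maximizer $h$ of $\|h\|_4^2/\mathcal E(h)$ among potentials vanishing off this set, normalized so that $h\ge0$ and $\max h=1$.

A maximizer exists by compactness. It equals $1$ at a vertex, since otherwise truncation would lower its energy. As $\Omega_j\le2$ throughout, each scale ends after at most $2n$ steps.

Index the bumps by $s$ in order of creation. Bump $s$ has a set $U_s$, a function $h_s$, a scale $j_s$, and a vertex $x_s$ with $h_s(x_s)=1$. Writing $\rho_s$ for $\rho_{j_s}$, define
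$$m_s=\|h_s\|_4^4,\qquad\tau_s=\rho_s\sqrt{m_s},\qquad S=\sum_s\tau_s,\qquad\psi_s=\rho_s(h_s-\tfrac12)_+^2 .$$
By condition 4, $\mathcal E(\psi_s)\le\rho_s^2\mathcal E(h_s)\le\tau_s$.

**Lemma 4.3.** $S>\eta^2\Lambda^2$. *In particular, $S\ge cT$.*

*Proof.* Suppose not, and put $\hat\omega_j=\omega_j+\theta_j+\rho_j\|\mathbf h_j'\|$ for $j\in\mathcal J$. By (4.1),
$$\|\hat{\boldsymbol\omega}\|\le\eta\Lambda+3\sqrt S\le4\eta\Lambda,\qquad\Gamma(\hat{\boldsymbol\omega})\ge\eta\Lambda^2/4 .$$
For a pair $(x,j)$ counted by $\Gamma(\hat{\boldsymbol\omega})$, write
$$m=m_{\hat\omega_j}(x,\rho_j),\qquad m'=m_{\hat\omega_j}(x,\rho_j/4),\qquad v=(\rho_j/2-d_{\hat\omega_j}(x,\cdot))_+ .$$
We bound the sum of the weights $\rho_j/\sqrt m$ in three cases.

*Case 1: $m'\le2^{-16}m$.* Apply the definition of $\Lambda$ to $\hat{\boldsymbol\omega}$ shifted by two scales. This gives $\sum\rho_j/(4\sqrt{m'})\le4\eta\Lambda^2$. So these pairs weigh at most $\eta\Lambda^2/16$.

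*Case 2: $m'>2^{-16}m$ and $\rho_j\mathcal E(v)>\|v\|_4^2$.* Since $\|v\|_4^2\ge2^{-12}\rho_j^2\sqrt m$, the weight is at most $2^{12}\mathcal E(v)/m$. The vertices within distance less than $\rho_j/2$ of a point $p$ all lie in one another's balls of radius $\rho_j$. Hence their values of $1/m$ sum to at most $1$. So these pairs weigh at most $2^{12}\|\hat{\boldsymbol\omega}\|^2\le\eta\Lambda^2/16$.

*Case 3: the remaining pairs.* The set $U=\{v>0\}$ satisfies conditions 1, 2 and 4. Consider the first moment at which scale $j$ either ends or selects a set with more than $|U|$ vertices. At that moment, condition 3 must fail for $U$. The vector $\mathbf h_j$ changes by at most $1/2$ between $x$ and any point of $U$. Therefore
$$\sum_{s:\ j_s=j,\ |U_s|\le m}h_s(x)^2\ge\tfrac14 .$$
So these pairs weigh at most $4\sum_s\rho_s\|h_s\|_2^2/\sqrt{|U_s|}\le4S\le4\eta^2\Lambda^2$.

The three bounds sum to less than $\eta\Lambda^2/4$, a contradiction. ∎

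**Lemma 4.4.** *Every bump has the following properties, where we omit the index $s$.*

(a) *(Hardy inequality.) For any potential $\phi$, with $\bar\phi=\frac1m\sum h^4\phi$,*
$$\int h'^2(\phi-\bar\phi)^2\le5\int h^2\phi'^2 .$$

(b) *(Almost harmonicity.) For any potential $\phi$,* $\ |\mathcal E(\psi,\phi)|\le3(\tau/\rho)\sup_U|\phi|$.

(c) *(Mass.) Between $m/432$ and $4m$ vertices satisfy $h>3/4$.*

*Proof.* Let $\lambda=\mathcal E(h)/m$. For $v$ vanishing off $U$, the first and second variations give
$$\mathcal E(h,v)=\lambda\sum h^3v,\qquad\text{and}\qquad3\lambda\sum h^2v^2\le\mathcal E(v)\ \text{ whenever }\sum h^3v=0 .$$

(a) Put $u=\phi-\bar\phi$. Then
$$\mathcal E(hu)=\int h^2u'^2+\mathcal E(h,hu^2)=\int h^2u'^2+\lambda\sum h^4u^2\le\int h^2u'^2+\tfrac13\mathcal E(hu).$$
Now use $h'u=(hu)'-hu'$ and $(1+\sqrt{3/2})^2<5$.

(b) Testing the first variation with $(h-\frac12)_+\phi$ gives
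$$\mathcal E(\psi,\phi)=2\rho\Big(\lambda\sum h^3(h-\tfrac12)_+\phi-\int_{h>1/2}h'^2\phi\Big).$$
Since $(h-\frac12)_+\le h/2$, this is at most $3\rho\,\mathcal E(h)\sup_U|\phi|$ in absolute value.

(c) The upper bound is Markov's inequality. For the lower bound we use De Giorgi's argument. For $0<t<1$, let $v=(h-t)_+$ and $A(t)=\|v\|_1$. Let $k(t)$ count the vertices with $h>t$, so that $A'=-k$ almost everywhere.

We have $\mathcal E(v)=\mathcal E(h,v)\le\lambda A$. So the extremality of $h$ gives $\|v\|_4^2\le A/\sqrt m$. Hölder's inequality gives $A\le k^{3/4}\|v\|_4$. Together these imply $-A'\ge m^{1/3}A^{2/3}$. Integrating gives $A(t)\ge m(1-t)^3/27$, and so $k(3/4)\ge4A(3/4)\ge m/432$. ∎

Let $\Psi=(\psi_s)_s$. We view it both as a vector-valued potential and as a matrix with rows indexed by $V$.

**Lemma 4.5.** $\|\Pi\Psi\|_*\ge cS$.

*Proof.* Say that $s$ has class $q$ if $2^q\le m_s<2^{q+1}$. Within each class, assign a vertex $x$ to the earliest bump with $h_s(x)>3/4$, if there is one. Let $V_s$ be the set assigned to $s$, and put $u_s=2^{-(q+3)/2}\mathbf 1_{V_s}$, so that $\|u_s\|\le1$.

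At most three bumps of one scale exceed $3/4$ at $x$. Hence the earliest bump accounts for at least a sixth of the sum of their amplitudes $\rho_s$ in its class. By Lemma 4.4(c), each class therefore satisfies $\sum_s\langle u_s,\psi_s\rangle\ge c\sum_s\tau_s$.

Keep only the classes in one residue modulo a large constant $q_0$, chosen so that their total $\tau_s$ is at least $S/q_0$. Let $P_q=\sum u_su_s^T\preceq\mathbf I$, the sum being over class $q$. For $s$ of class $q$, define
$$y_s=\cdots(\mathbf I-P_{q+2q_0})(\mathbf I-P_{q+q_0})u_s .$$
The inequality $\|(\mathbf I-P_q)v\|^2\le\|v\|^2-v^TP_qv$ telescopes to $\sum_s\langle y_s,v\rangle^2\le\|v\|^2$. Hence $\|\Psi\|_*\ge\sum_s\langle y_s,\psi_s\rangle$.

For $q'>q$ we have $\|P_{q'}u_s\|\le2^{-(q'+3)/2}\|u_s\|_1\le2^{(q-q')/2}$. So $\|y_s-u_s\|\le C2^{-q_0/2}$. Since $\|\psi_s\|_2\le\tau_s$, a large enough $q_0$ gives $\|\Psi\|_*\ge cS$.

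Finally, each column of $\Psi$ is supported on at most $n/2$ vertices. So the rank-one matrix $(\mathbf I-\Pi)\Psi$ has nuclear norm at most $\|\Pi\Psi\|_F$, and $\|\Psi\|_*\le2\|\Pi\Psi\|_*$. ∎

### 4.3 Depth

The *depth* of a bump is $a_s=\lfloor N_{j_s}(x_s)\rfloor=O(\log n)$. For a set $I$ of depths, write $\Psi_I=(\psi_k)_{a_k\in I}$ and $h_I=(h_k)_{a_k\in I}$.

**Lemma 4.6.**

(a) *If $U_k$ meets $U_s$ and $a_k\le a_s-15$, then $k$ precedes $s$.*

(b) *If $I$ consists of $B$ consecutive integers, then $\|h_I\|^2\le B+15$ everywhere.*

(c) *If $I=[a,a+20)$ with $0\le a\le a_s-20$, then $\|h_I\|^2\ge1$ on $U_s$.*

(d) *Let $B\ge D\ge30$, $I\subseteq[a_s-B,a_s-D]$, and $\kappa=CB2^{-D/2}$. Then $h_I$ has oscillation at most $\kappa$ on $U_s$. Moreover, $\Psi_I$ has oscillation at most $\kappa\rho_k$ on $U_s$, for every bump $k$ such that $a_k\le a_s-D$ and $U_k$ meets $U_s$.*

*Proof.* Write $j=j_s$. Let $\hat U\supseteq U_s$ be the closed $d_{\theta_j}$-ball of radius $\rho_j$ about $x_s$. For $p\in\hat U$ and $i<j$, the first term of $\beta_{ij}$ gives $\|\mathbf h_i(p)-\mathbf h_i(x_s)\|\le(j-i)2^{i-j}$. Hence
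$$\sum_{i<j}|\Omega_i(p)-\Omega_i(x_s)|\le6,\qquad|N_j(p)-a_s|\le7.\tag{4.2}$$
At a fixed point, the sequence $N_i(p)$ starts at $0$ and increases in steps of at most $2$. With (4.2), this gives (a) and (b). For (c), consider the scales with $N_i(p)\in[a+7,a+12]$. They have total $\Omega_i(p)\ge1$, and all their bumps at $p$ have depth in $I$.

For (d), we may assume $a_s\ge D$. Let $l$ be the last scale with $N_l(x_s)\le N_j(x_s)-7$. By (4.2), on $\hat U$ we have $N_j-N_l\ge1$ and $N_l\ge a_s-15$. So if $U_k$ meets $\hat U$ and $a_k\le a_s-D$, then
$$\rho_k\ge2^{(D-22)/2}\,2^{-l}.\tag{4.3}$$
If also $a_k\in I$, then $1+N_j-N_{j_k}\le B+15$ on $U_k\cap\hat U$. There the second term of $\beta_{j_kj}$ is at least $((B+15)(j-l))^{-2}$. Therefore
$$\Big(\sum_{a_k\in I}\rho_k^2h_k'^2\Big)^{1/2}\le(B+15)(j-l)\,\theta_j\quad\text{on }\hat U .$$
Along a shortest path from $x_s$ to a point of $U_s$, the left side integrates to at most $(B+15)(j-l)2^{-j}\le(B+15)2^{-l}$. Both claims follow from (4.3) and $|\psi_k'|\le\rho_k|h_k'|$. ∎

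### 4.4 Old Gradients Have Bounded Dimension

**Lemma 4.7.** *There are absolute constants $b_0,K$ with the following property. For integers $a\ge0$ and $b\ge b_0$, put*
$$B=\lfloor2^{b^{1/5}}\rfloor,\qquad I=[a-B,a-b),\qquad S_a=\sum_{a-B\le a_k\le a}\tau_k .$$
*Then each bump $s$ of depth $a$ can be assigned a subspace $A_s$ of dimension at most $K$ so that*
$$\int\max_{s:\ a_s=a,\ p\in U_s}\operatorname{dist}\big(\Psi_I'(p),A_s\big)^2\,d\nu(p)\le B^{-4}S_a .$$

*Proof.* Assume $a>b$, since otherwise $\Psi_I$ has no coordinates. Put $R=\lfloor(b/4)^{1/4}\rfloor$, $D=R^3$ and $w=\Psi_I'$. Note that $\int\|w\|^2\le S_a$.

For $0\le t<R$, *round $t$* consists of the bumps whose depth is one of the $20$ integers starting at $a-b+2(t+1)D$. Round $R$ consists of the bumps of depth $a$. The rounds are at least $D$ apart in depth from each other and from $I$. Within a round, $\sum h_k^2\le35$. Let $\kappa$ be as in Lemma 4.6(d). Since $B\le2^R$ for large $b_0$, we have $\kappa\le C2^{R-R^3/2}$.

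*Step 1: a shrinking quadratic form.* Let $z_k=\Psi_I-m_k^{-1}\sum h_k^4\Psi_I$. Define matrix fields on $\tilde G$ by $Y_0=\mathbf I$ and
$$Y_{t+1}=Y_t-\frac1{70}\sum_{k\in\text{round }t}h_k^2\,\frac{Y_tz_kz_k^TY_t}{z_k^TY_tz_k+4^{-R}\rho_k^2}.$$
We have $Y_{t+1}=Y_t^{1/2}(\mathbf I-P)Y_t^{1/2}$ with $P\succeq0$ and $\operatorname{Tr}P\le1/2$. Hence
$$2^{-t}\mathbf I\preceq Y_t\preceq\mathbf I,\qquad\det Y_t\ge2^{-t}.\tag{4.4}$$

We claim that if $s$ is in round $t$, then
$$Y_t\text{ has oscillation at most }4^{-R}\text{ on }U_s.\tag{4.5}$$
For $2^{-R}\mathbf I\preceq Y\preceq\mathbf I$, the matrix $Yzz^TY/(z^TYz+1)$ has norm at most $1$. Differentiation shows that it is $C$-Lipschitz in $z$ and $3\cdot2^R$-Lipschitz in $Y$. Apply this with $z=2^Rz_k/\rho_k$, and use Lemma 4.6(d) for the oscillations of $z_k$ and of the vector $(h_k)$. For $t'<t$ we get, on $U_s$,
$$\operatorname{osc}Y_{t'+1}\le C2^R(\operatorname{osc}Y_{t'}+\kappa).$$
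Thus $\operatorname{osc}Y_t\le2^{O(R^2)}\kappa$, which proves (4.5) for large $b_0$. By (4.4), $Y_t$ and $Y_t(x_s)$ are then within a factor $2$ of each other on $U_s$, as quadratic forms.

*Step 2: each round removes a constant fraction of the energy.* Fix $t<R$. With all sums over round $t$, define
$$X=\sum_k\int h_k^2\,w^TY_tw,\qquad Z=\sum_k\int h_k^2\frac{(w^TY_tz_k)^2}{z_k^TY_tz_k+4^{-R}\rho_k^2}=70\int w^T(Y_t-Y_{t+1})w .$$

Test $\Psi_I$ against $\phi=\sum_kh_k^2Y_t(x_k)z_k$. For each bump $l$ with $a_l\in I$, Lemma 4.6(d) gives $\|\phi\|\le35\kappa\rho_l$ on $U_l$. So Lemma 4.4(b) yields $|\int\langle w,\phi'\rangle|\le105\kappa S_a$.

Expand $\phi'$ and replace $Y_t(x_k)$ by $Y_t$. By (4.5) and the Hardy inequality, the error is at most $C4^{-R}S_a$. Hence
$$X\le2\sum_k\int h_k|h_k'|\,|w^TY_tz_k|+C4^{-R}S_a .$$
The Hardy inequality, applied to the coordinates of $Y_t(x_k)^{1/2}\Psi_I$, also gives $\sum_k\int h_k'^2\,z_k^TY_tz_k\le20X$. Moreover, $\sum_k\rho_k^2\mathcal E(h_k)\le S_a$. By Cauchy–Schwarz,
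$$X\le2\sqrt{Z\,(20X+4^{-R}S_a)}+C4^{-R}S_a,\qquad\text{so}\qquad X\le80Z+C4^{-R}S_a .$$

Let $O_t$ be the union of the sets $U_k$ in round $t$, and let $E_t=\int_{O_t}w^TY_tw$. By Lemma 4.6(c), $\sum_kh_k^2\ge1$ on $O_{t+1}$. Thus $O_{t+1}\subseteq O_t$, $E_{t+1}\le X$ and $E_{t+1}\le E_t-Z/70$. It follows that
$$E_{t+1}\le5600(E_t-E_{t+1})+C4^{-R}S_a .$$
Since $E_0\le S_a$, we obtain $E_R\le C2^{-2\alpha R}S_a$ for an absolute constant $\alpha>0$.

*Step 3: few directions were shrunk.* For $s$ of depth $a$, let $A_s$ be spanned by the eigenvectors of $Y_R(x_s)$ with eigenvalue below $2^{-\alpha R}$. By (4.4), $\dim A_s\le K:=1/\alpha$. On $U_s$ we have
$$\operatorname{dist}(w,A_s)^2\le2^{\alpha R+1}\,w^TY_Rw .$$
So the integral in the lemma is at most $C2^{-\alpha R}S_a$. This is at most $B^{-4}S_a$ for large $b_0$. ∎

### 4.5 Proof of Proposition 4.1

Take $b_0$ large and let $b_{i+1}=\lfloor2^{b_i^{1/5}}\rfloor$. Let $r\ge1$ be least such that $b_r$ exceeds every depth. Then $r=O(\log^*n)$.

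For a bump $s$ and $0\le i<r$, put $I_{s,i}=[a_s-b_{i+1},a_s-b_i)$, and let $A_{s,i}$ be the subspace given by Lemma 4.7. By Lemma 4.6(d), on $U_s$ the vector $\Psi_{I_{s,i}}'$ is supported on
$$Z_{s,i}=\{k:\ a_k\in I_{s,i},\ h_k(x_s)>1/4\}.$$
By Lemma 4.6(a,b), this set has at most $Cb_{i+1}$ elements, all preceding $s$. Replace $A_{s,i}$ by its projection onto these coordinates. This increases neither its dimension nor the distances in Lemma 4.7.

**The potential.** The vector $\Psi^T\xi$ is Gaussian. After enlarging the probability space, we can write it as $Q\zeta$, where $Q=(\Psi^T\Pi\Psi)^{1/2}$ and $\zeta$ is standard Gaussian. Define coefficients in order by
$$\varepsilon_s=\begin{cases}\operatorname{sign}\zeta_s&\text{if }\sum_{i<r}\|\operatorname{Proj}_{A_{s,i}}\varepsilon\|^2\le2Kr,\\0&\text{otherwise,}\end{cases}$$
and put $f=\sum_s\varepsilon_s\psi_s$. The test for $s$ involves only earlier coefficients. So the $\varepsilon_s$ are martingale differences, and $\mathbb E\,\varepsilon\varepsilon^T\preceq\mathbf I$. By Markov's inequality, each test passes with probability at least $1/2$.

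**Correlation.** For $k\ne s$ we have $\mathbb E\,\varepsilon_s\zeta_k=0$, because $\zeta_s$ is independent of the pair formed by $\zeta_k$ and the test for $s$. By Lemma 4.5,
$$\mathbb E\langle f,\xi\rangle=\sum_sQ_{ss}\,\mathbb E\,\varepsilon_s\zeta_s\ge\frac{\operatorname{Tr}Q}{\sqrt{2\pi}}=\frac{\|\Pi\Psi\|_*}{\sqrt{2\pi}}\ge cS .$$

**Slope.** Define
$$\Delta_i(p)=\max_{s:\ p\in U_s}\operatorname{dist}\big(\Psi_{I_{s,i}}'(p),A_{s,i}\big).$$
Summing Lemma 4.7 over all depths gives $\int\Delta_i^2\le2b_{i+1}^{-3}S$.

Fix an outcome and a point $p$. Let $s$ be the last bump with $\varepsilon_s\ne0$ and $h_s(p)>1/2$. If there is none, then $f'(p)=0$. Otherwise, every bump contributing to $f'(p)$ has depth at most $a_s+14$, by Lemma 4.6(a). Only $O(1)$ of them have depth at least $a_s-b_0$, by Lemma 4.6(b). Those with depth in $I_{s,i}$ contribute at most
$$\|\operatorname{Proj}_{A_{s,i}}\varepsilon\|\,\|\Psi_{I_{s,i}}'(p)\|+\sqrt{|Z_{s,i}|}\,\Delta_i(p).$$
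The intervals $I_{s,i}$ are disjoint, and $s$ passed its test. Cauchy–Schwarz therefore gives
$$|f'(p)|\le H(p):=C\sqrt r\,\|\Psi'(p)\|+C\sum_{i<r}\sqrt{b_{i+1}}\,\Delta_i(p).$$
The density $H$ is deterministic, and
$$\|H\|_{L^2(\nu)}\le C\sqrt{rS}+C\sqrt S\sum_ib_{i+1}^{-1}\le C\sqrt{rS}.$$
Together with Lemma 4.3, this proves the proposition. ∎

## 5 An $\Omega(\log^*n)$ Separation (Proof of Theorem 1.2)

### 5.1 Euclidean Configurations

A *configuration* consists of points $x_1,\dots,x_N$ in the unit ball of $\mathbb R^N$ and strengths $q_i\ge0$. Each source thus has a coordinate of its own. The *value* of the configuration is $\sum_iq_i\langle x_i,e_i\rangle$. Its *demand* is the functional
$$f\longmapsto\sum_iq_i\big(f_i(x_i)-f_i(0)\big)$$
on $C^1$ maps $f:\mathbb R^N\to\mathbb R^N$.

A functional has *cost at most $\phi$* if it equals $\int\langle Df,v\rangle\,d\mu$, where $\mu$ is a probability measure on the unit ball and $v$ is a matrix field with $\|v\|_F\le\phi$. Cost is subadditive and convex. Integrating along a segment shows that $f\mapsto\langle u,f(y)-f(y')\rangle$ costs at most $\|u\|\,\|y-y'\|$.

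**Lemma 5.1.** *For every $r\ge1$ there is a configuration with value at least $r/2$, cost at most $\sqrt{2r}$, and $\log^*(N+\|q\|_1)=O(r)$.*

*Proof.* For $r=1$, take one source of strength $1$ at $e_1$. Now take a configuration for $r$, and put
$$Q=\max(1,\|q\|_1),\qquad\epsilon=1/\lceil100rQ\rceil,\qquad K=\epsilon^{-4}.$$
Replace the configuration by $P=\lceil Q^24^K/\epsilon^2\rceil$ copies in orthogonal coordinates, with strengths divided by $P$. This preserves the value, the cost bound and $\|q\|_1$, and it ensures $\|q\|_2\le\epsilon2^{-K}$. Call the result $\mathcal C$, and let $(\mu,v)$ represent its demand.

Introduce a new coordinate, numbered $0$, with a source of strength $1$ at $e_0$. A *wire* of flux $u$ is a functional $u(f_0(y)-f_0(y'))$. Its length is $\lambda=\|y-y'\|$, and its weight is $u\lambda$. Initially the demand is one wire of flux and length $1$.

*Processing a wire.* Let $o$ be its midpoint, and put $\mathbf t=(y-y')/\lambda$ and $\sigma=2\epsilon^3u\lambda$. Insert a copy of $\mathcal C$ in fresh coordinates, with sources $o+\epsilon^2\lambda x_i$ of strengths $2\epsilon uq_i$. This adds at least $\sigma r/2$ to the value. Consider the slab
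$$\{o+\epsilon^2\lambda p+s\mathbf t:\ \|p\|\le1,\ |s|\le\epsilon^3\lambda\},$$
where $p$ is in the fresh coordinates. It lies in the unit ball, because $\|o+s\mathbf t\|^2\le1-\lambda^2/4+s^2$.

The wire plus the demand of the inserted sources is the sum of five terms.

1. **The slab term.** Draw $p$ from $\mu$ and $s$ uniformly, and use the field $\sigma(v(p)+e_0\mathbf t^T)$. Its two summands occupy different rows, so the cost is at most $\sigma\sqrt{2r+1}$. The first summand gives the demand of the copy, rooted at $o$ and averaged over the translations $s\mathbf t$. The second carries flux $u$ between the two faces of the slab, with distribution $\mu$ on each face.
2. **Undoing the translations.** This costs at most $2\cdot2\epsilon uQ\cdot\epsilon^3\lambda=2\epsilon Q\sigma$.
3. **Moving the root of the copy from $o$ to $0$.** This costs at most $u\|q\|_2$.
4. **Discretizing the faces.** Rounding $p$ to an $\epsilon^2$-net of the unit ball, on both faces, costs at most $\epsilon\sigma$.
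5. **New wires.** These join $y$ and $y'$ to the net points on their nearer faces.

The new wires have total flux $2u$. Their lengths lie between $(\frac12-\epsilon^3)\lambda$ and $((\frac12-\epsilon^3)^2+\epsilon^4)^{1/2}\lambda$. Hence their total weight lies between $u\lambda-\sigma$ and $u\lambda-(1-2\epsilon)\sigma$.

*Iterating.* Process all current wires, $K$ times in succession. The remaining wires have total weight at most $(1-\epsilon^3)^K\le\epsilon$. By telescoping, the sum $\Sigma$ of all the $\sigma$'s satisfies
$$1-\epsilon\le\Sigma\le(1-2\epsilon)^{-1}.$$
The processed wires have total flux less than $2^K$, so the terms of type 3 cost at most $\epsilon$ in all.

The new configuration has value at least $1+(1-\epsilon)r/2\ge(r+1)/2$. Its cost is at most
$$\Sigma\big(\sqrt{2r+1}+3\epsilon Q\big)+2\epsilon\le\sqrt{2r+2}.$$
The net can be taken to have at most $(3/\epsilon^2)^{PN}$ points. So the new $N+\|q\|_1$ is at most doubly exponential in a polynomial of $N,Q,r$. ∎

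### 5.2 From Configurations to Unweighted Graphs

Take a configuration from Lemma 5.1 with $r$ large, and put $k_i=\lfloor Nq_i\rfloor$. With strengths $k_i$, the value is at least $N(r/2-1)$. Rescaling the rows of $v$ shows that the cost is at most $N\sqrt{2r}$. Let $(\mu,v)$ now represent this demand, and set
$$m=\sum_ik_i^2,\qquad z=m^2+N^2,\qquad x_0=0 .$$

The graph $G$ has hubs $0,1,\dots,N$. Join hubs $i$ and $j$ by a path with $\lceil z^4\|x_i-x_j\|\rceil+1$ edges. Attach a set $V_i$ of $z^6k_i^2$ leaves to hub $i\ge1$, and attach $z^6m^2$ leaves to hub $0$. The number $n$ of vertices satisfies $\log^*n=O(r)$.

**The Kirchhoff optimum is large.** Place hub $i$ and its leaves at $z^4x_i$, and interpolate linearly along the paths. Compose with the linear contraction that sends $e_i$ to $\mathbf 1_{V_i}/(z^3k_i)$, or to $0$ if $k_i=0$. This gives a matrix $\Phi$ as in Lemma 3.1(c), with
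$$\operatorname{Tr}\Phi=z^7\sum_ik_i\langle x_i,e_i\rangle .$$
It has $O(z^6m)$ nonzero rows, and each row sum is at most $z^7\sqrt m$ in absolute value. Since $n\ge z^6m^2$, we have $|\mathbf 1^T\Phi\mathbf 1|/n=O(z^7)$. Therefore, for large $r$,
$$\sqrt{\mathcal K_G^*/n}\ge c\,rNz^7.\tag{5.1}$$

**Transport is cheap.** Let $\xi$ be any centered zero-sum demand with covariance at most $2\mathbf I$. Moving the leaf demands to their hubs has expected cost $O(z^6m^2)$. Next, collect the original demands of the path vertices along their paths and send them, together with the original demands of the hubs, to hub $0$. Each partial sum has standard deviation $O(z^2)$, so this has expected cost $O(N^2z^6)$.

Hub $i\ge1$ now has demand $z^3k_i\zeta_i$, where $\zeta$ has covariance at most $2\mathbf I$. For any smooth $1$-Lipschitz function $\varphi$ on $\mathbb R^N$, the representation of the demand, applied to $f=\varphi\,\zeta$, gives
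$$\sum_ik_i\zeta_i\big(\varphi(x_i)-\varphi(0)\big)\le\int\|v^T\zeta\|\,d\mu .$$
The right side does not depend on $\varphi$ and has expectation at most $2N\sqrt r$. By Kantorovich duality, it bounds the corresponding Euclidean transport cost. Hub distances are at most $z^4\|x_i-x_j\|+2$, so
$$\mathbb E\,\mathrm{TC}(\xi)\le2\sqrt r\,Nz^7+O(z^7).\tag{5.2}$$

This bound applies to both $M_G$ and $W_G$. Comparing (5.1) and (5.2) gives
$$\mathcal K_G^*\ge c\,r\,n\max(M_G,W_G)^2 .$$
Since $r\ge c\log^*n$ and $r$ can be arbitrarily large, Theorem 1.2 follows. ∎
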